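# ADAPTIVE CONTROL WITH UNBOUNDED DISCOUNTED COSTS: A SHORT PROOF OF A THEOREM OF GORDIENKO AND MINJÁREZ-SOSA

Claude

*Autonomous unpublished manuscript*

Gordienko and Minjárez-Sosa proved that two adaptive policies are asymptotically discount optimal, up to the tolerance used in choosing actions, for systems $x_{t+1}=F(x_t,a_t,\xi_t)$ driven by observable i.i.d. noise with unknown density. They assume that the cost is dominated by a weight satisfying drift and growth conditions, that the density has a suitable known majorant, and that an $L_q$-consistent estimator is projected on an admissible set. We prove their theorem with no additional hypothesis. One pointwise inequality handles both policies, and Hölder's inequality turns it into an explicit error bound at every stage. No equivalent norm, contraction theorem, uniform bound on the approximate value functions or uniform integrability argument is needed.

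## 1. INTRODUCTION

Consider a controlled process

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\ldots, \tag{1.1}$$

in which the i.i.d. vectors $\xi_t$ are observed but their density $\rho$ is unknown. Gordienko and Minjárez-Sosa [5] studied two policies for such a process with a discounted, possibly unbounded cost. The Principle of Estimation and Control (PEC), which goes back to [10], solves the optimality equation for the current estimate of $\rho$. Nonstationary Value Iteration (NVI) [7] performs one step of value iteration with each new estimate. The main result of [5], Theorem 5.6, says that both policies are asymptotically optimal in the sense of Schäl [13], up to the tolerance allowed in the minimization. Its drift, growth and estimation hypotheses are recalled in Sections 3 and 4.

The proof in [5] has three layers. First, the approximate value functions are bounded uniformly, and the weighted norm is changed so that the Bellman operators become contractions, by a lemma from [16]. Next, the value functions are shown to converge in mean, by a separate argument for each policy. Finally, this convergence is carried over to the trajectory through auxiliary discrepancy functions, convergence in probability and uniform integrability. Related later work includes [6, 11] on the same model, and [3], where weighted contractions give error bounds for one fixed approximate model. We know of no proof of the theorem that departs from the scheme of [5].

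Here those layers are replaced by Lemma 5.5 and one application of Hölder's inequality. Let $W$ be the weight and $b$ the additive constant in its drift inequality. An estimation error $e$ made $n$ iterations ago contributes at most a constant times $\alpha^n e\,(W+nb)$ to the present discrepancy, where $\alpha$ is the discount factor. The errors can be capped at 1, so their convergence in mean gives convergence of all their moments. The two policies differ only in the list of errors to be summed.

Several ingredients are borrowed. The moment bound, the Cauchy–Schwarz and projection estimates of Section 4, and the splitting of the one-step error into two terms come from [5]. The weights $W+nb$ are due to Lippman [9]. Summing discounted one-step errors is customary in approximate value iteration (see [12]), and so is the factor 2 in the loss of a greedy action (see [14]). To our recollection, Hölder's inequality serves a similar purpose in the average cost paper [6]. Our contribution is the short route through these ingredients. No result of [5] is assumed.

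Sections 2 to 4 describe the model, the hypotheses and the estimation error. Section 5 contains the theorem and its proof. Section 6 computes the constants for a queue, and Section 7 gives a variant of NVI that needs no projection. The Appendix proves the classical optimality equation and checks that the objects in the theorem exist.

## 2. MARKOV CONTROL PROCESSES

The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The map $F:X\times A\times\Re^k\to X$ and the cost $c:\mathbb K\to[0,\infty)$ are Borel, and $\alpha\in(0,1)$. A function on $X$ is also regarded as a function on $\mathbb K$.

A policy chooses $a_t=\pi_t(h_t)\in A(x_t)$, where $h_t$ consists of $x_t$ and all earlier states, actions and disturbances. We allow universally measurable $\pi_t$, and write $\Pi$ for the class of Borel policies. As in [5], the optimal cost is

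$$V^*(x):=\inf_{\pi\in\Pi}V(\pi,x),\qquad V(\pi,x):=E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t).$$

For a density $\mu$ and a universally measurable function $u$ put, whenever the integral exists,

$$P_\mu u(x,a):=\int_{\Re^k}u[F(x,a,s)]\,\mu(s)\,\mathrm ds,$$

$$Q_\mu u:=c+\alpha P_\mu u,\qquad T_\mu u(x):=\inf_{a\in A(x)}Q_\mu u(x,a).$$

Since $\xi_t$ is independent of $(x_t,a_t)$, for every policy and every such $u\ge0$ we have

$$E_x^\pi u(x_{t+1})=E_x^\pi P_\rho u(x_t,a_t). \tag{2.1}$$

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

Fix Borel functions $W:X\to[1,\infty)$ and $\overline\rho:\Re^k\to[0,\infty)$, and constants $q\in(1,2)$, $p>1$, $\beta_0\in[0,1)$, $b_0\ge0$. Let $L_W^\infty$ be the set of universally measurable $u:X\to\Re$ for which $u/W$ is bounded.

**Assumption 3.1.**

a) Each $A(x)$ is $\sigma$-compact, and $c\le W$.

b) $\rho\in L_q(\Re^k)$, $\rho\le\overline\rho$ a.e., and $P_\rho W^p\le\beta_0W^p+b_0$.

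c) There is a measurable $\varphi$ such that $W[F(x,a,s)]\le\varphi(s)W(x)$ on $\mathbb K\times\Re^k$ and

$$M:=\Big(\int\varphi^2\,\overline\rho^{\,2-q}\,\mathrm ds\Big)^{1/2}<\infty.$$

**Remark 3.2.** These conditions are contained in Assumptions 3.1 and 3.3 of [5], read with Remark 3.4 there. We do not use the smoothness condition on $\rho$ imposed in [5], or its Assumptions 3.1 (a) and 5.3.

Set $\beta:=\beta_0^{1/p}$ and $b:=b_0^{1/p}$. The admissible set of [5] is

$$D:=\{\mu\in L_q:\ \mu\text{ is a density},\ \mu\le\overline\rho\text{ a.e.},\ P_\mu W\le\beta W+b\}.$$

It contains $\rho$, because Jensen's inequality gives $P_\rho W\le(\beta_0W^p+b_0)^{1/p}\le\beta W+b$. Define

$$W_n:=W+nb,\qquad U:=\sum_{n\ge0}\alpha^nW_n,\qquad w_n:=\alpha^n(1+nb),\qquad C:=\sum_{n\ge0}w_n<\infty.$$

Since $\beta\le1\le W$, for every $\mu\in D$ we have

$$P_\mu W_n\le W_{n+1},\qquad \alpha^nW_n\le w_nW, \tag{3.1}$$

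and summation over $n$ yields

$$W+\alpha P_\mu U\le U\le CW. \tag{3.2}$$

**Lemma 3.3.** Under Assumption 3.1:

a) $0\le V^*\le U$;

b) for every policy $\pi$ and all $x$ and $t$,

$$[E_x^\pi W^p(x_t)]^{1/p}\le m(x):=\max\big\{W(x),\,[b_0/(1-\beta_0)]^{1/p}\big\}.$$

**Proof.** By (2.1) and (3.1), $E_x^\pi c(x_n,a_n)\le E_x^\pi W(x_n)\le W_n(x)$, which gives a). Part b) follows from (2.1) by induction on $t$, because $\beta_0m^p(x)+b_0\le m^p(x)$. □

We also use the classical optimality equation (cf. [15]). It states that $V^*$ is universally measurable and

$$V^*=T_\rho V^*. \tag{3.3}$$

This fact does not involve estimation. A proof under Assumption 3.1 is included in the Appendix.

## 4. DENSITY ESTIMATION

For $t\ge1$, let $\hat\rho_t$ be an estimator of $\rho$, that is, a Borel function of $(\xi_0,\ldots,\xi_{t-1})$ with values in $L_q$. The next hypothesis is Assumption 4.1 of [5].

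**Assumption 4.1.** $E\|\hat\rho_t-\rho\|_q^{q/2}\to0$, and $\rho_t$ is the point of $D$ nearest to $\hat\rho_t$ in $L_q$.

We measure the error by

$$e_0:=1,\qquad e_t:=\min\big\{1,\ 2M\|\hat\rho_t-\rho\|_q^{q/2}\big\}\quad(t\ge1),\qquad r_t:=(Ee_t)^{1-1/p}.$$

The numbers $r_t$ lie in $[0,1]$, tend to zero, and do not depend on the policy or the initial state.

**Proposition 4.2.** Under Assumptions 3.1 and 4.1, for $t\ge1$,

$$|Q_{\rho_t}V^*-Q_\rho V^*|\le Ce_tW\quad\text{on }\mathbb K. \tag{4.1}$$

**Proof.** The left side equals $|\alpha P_{\rho_t}V^*-\alpha P_\rho V^*|$. Both terms lie in $[0,CW]$ by Lemma 3.3 a) and (3.2), so it is at most $CW$. It is also at most $CW\int\varphi|\rho_t-\rho|\,\mathrm ds$, since $V^*[F(x,a,s)]\le C\varphi(s)W(x)$.

If $0\le\mu,\nu\le\overline\rho$ a.e., the Cauchy–Schwarz inequality gives

$$\int\varphi\,|\mu-\nu|\,\mathrm ds\le\int\varphi\,\overline\rho^{\,1-q/2}\,|\mu-\nu|^{q/2}\,\mathrm ds\le M\|\mu-\nu\|_q^{q/2}. \tag{4.2}$$

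Apply this to $\rho_t$ and $\rho$, and note that $\|\rho_t-\rho\|_q\le\|\rho_t-\hat\rho_t\|_q+\|\hat\rho_t-\rho\|_q\le2\|\hat\rho_t-\rho\|_q$ because $\rho\in D$. □

## 5. ADAPTIVE POLICIES

The discrepancy function is $\Phi:=Q_\rho V^*-V^*$. By (3.3) it is nonnegative on $\mathbb K$.

**Definition 5.1** ([13, 5]). Given $\delta\ge0$, we call $\pi$ *$\delta$-asymptotically discount optimal* if $\limsup_{t\to\infty}E_x^\pi\Phi(x_t,a_t)\le\delta$ for all $x\in X$. The prefix is omitted when $\delta=0$.

**Definition 5.2** ([5]). Fix positive tolerances $\delta_t,\overline\delta_t$, $t\ge1$. The following policies take an arbitrary admissible action at time 0.

a) Let $V_t\in L_W^\infty$ solve $V_t=T_{\rho_t}V_t$. The PEC policy $\pi^*$ takes $a_t=f_t(x_t)$, where $f_t(x)\in A(x)$ satisfies

$$Q_{\rho_t}V_t(x,f_t(x))\le V_t(x)+\delta_t,\qquad x\in X.$$

b) Let $\overline V_0=0$ and $\overline V_t=T_{\rho_t}\overline V_{t-1}$. The NVI policy $\overline\pi$ takes $a_t=\overline f_t(x_t)$, where $\overline f_t(x)\in A(x)$ satisfies

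$$Q_{\rho_t}\overline V_{t-1}(x,\overline f_t(x))\le\overline V_t(x)+\overline\delta_t,\qquad x\in X.$$

Any selectors that are Borel, or just universally measurable, jointly in the sample and the state may be used.

**Theorem 5.3.** Let Assumptions 3.1 and 4.1 hold. Then for all $x\in X$ and $t\ge1$,

$$E_x^{\pi^*}\Phi(x_t,a_t)\le\delta_t+2C^2m(x)\,r_t, \tag{5.1}$$

$$E_x^{\overline\pi}\Phi(x_t,a_t)\le\overline\delta_t+2C\,m(x)\sum_{n=0}^tw_nr_{t-n}. \tag{5.2}$$

Consequently $\pi^*$ is $\delta$-asymptotically discount optimal with $\delta:=\limsup\delta_t$, and $\overline\pi$ is $\overline\delta$-asymptotically discount optimal with $\overline\delta:=\limsup\overline\delta_t$. Each policy is asymptotically discount optimal if its tolerances tend to zero.

**Remark 5.4.** The last two sentences are the full conclusion of Theorem 5.6 in [5]. The possibility of extracting a rate of convergence is mentioned in Section 7 of that paper.

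For a finite list $z=(z_0,\ldots,z_N)$ of nonnegative numbers define a function on $X$ by

$$S(z):=C\sum_{n=0}^N\alpha^nz_nW_n.$$

By (3.1), $S(z)\le CW\sum_nw_nz_n$. We write $(e,z)$ for the list $(e,z_0,\ldots,z_N)$. The next lemma says that one Bellman step puts the current error at the head of the list.

**Lemma 5.5.** Let Assumptions 3.1 and 4.1 hold. Fix a realization of the sample and $t\ge1$, and let $u\in L_W^\infty$ satisfy $|u-V^*|\le S(z)$. Then

a) $|T_{\rho_t}u-V^*|\le S(e_t,z)$ on $X$;

b) $\Phi\le Q_{\rho_t}u-T_{\rho_t}u+2S(e_t,z)$ on $\mathbb K$.

**Proof.** By (4.1) and (3.1),

$$\begin{aligned}|Q_{\rho_t}u-Q_\rho V^*|&\le Ce_tW+\alpha P_{\rho_t}|u-V^*|\\&\le Ce_tW+C\sum_{n=0}^N\alpha^{n+1}z_nW_{n+1}=S(e_t,z).\end{aligned} \tag{5.3}$$

The right side does not depend on the action, so taking infima over $A(x)$ and using (3.3) gives a). For b), add the inequalities $Q_\rho V^*\le Q_{\rho_t}u+S(e_t,z)$ and $-V^*\le-T_{\rho_t}u+S(e_t,z)$. □

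**Proof of Theorem 5.3.** We first fix the sample and bound $\Phi$ at an arbitrary state $y$.

For PEC, $|V_t-V^*|\le\kappa CW=S(\kappa)$ for some finite $\kappa$, which may depend on $t$ and on the sample. Since $V_t=T_{\rho_t}V_t$, we can apply part a) of the lemma $N-1$ times and then part b), always with $u=V_t$. The resulting list consists of $N$ copies of $e_t$ followed by $\kappa$. Hence

$$\Phi(y,f_t(y))\le\delta_t+2CW(y)\,(Ce_t+\kappa w_N).$$

Letting $N\to\infty$ removes $\kappa$:

$$\Phi(y,f_t(y))\le\delta_t+2C^2W(y)\,e_t. \tag{5.4}$$

For NVI, $|\overline V_0-V^*|\le CW=S(e_0)$. Part a) and induction give $|\overline V_{t-1}-V^*|\le S(e_{t-1},\ldots,e_0)$. Part b) with $u=\overline V_{t-1}$ then gives

$$\Phi(y,\overline f_t(y))\le\overline\delta_t+2CW(y)\sum_{n=0}^tw_ne_{t-n}. \tag{5.5}$$

Now put $y=x_t$ and take expectations. Since $0\le e_j\le1$, Hölder's inequality and Lemma 3.3 b) show that, for every policy and all $t$ and $j$,

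$$E_x^\pi[W(x_t)e_j]\le m(x)\big(Ee_j^{\,p/(p-1)}\big)^{1-1/p}\le m(x)\,r_j.$$

Thus (5.4) and (5.5) yield (5.1) and (5.2). Finally, $r_t\to0$, $r_t\le1$ and $\sum w_n<\infty$, so the sum in (5.2) tends to zero by dominated convergence. □

## 6. EXAMPLE

Take the queue of [5], $x_{t+1}=(x_t+a_t-\xi_t)^+$, with $X=[0,\infty)$ and actions in a compact subset of $(0,\theta]$. Suppose that for some $\lambda>0$ and $p>1$,

$$c(x,a)\le W(x):=\exp(\lambda x),\qquad E\exp[p\lambda(\theta-\xi_0)]\le\beta_0<1.$$

Suppose also that $\rho\in L_q$ and $\rho\le\overline\rho$, where $\overline\rho$ vanishes on $(-\infty,0)$ and $\int\overline\rho^{\,2-q}\,\mathrm ds<\infty$.

Since $\exp(y^+)\le\exp(y)+1$, Assumption 3.1 holds with $b_0=1$ and $\varphi(s)=\exp[\lambda(\theta-s)^+]$. Therefore $w_n=(n+1)\alpha^n$ and $C=(1-\alpha)^{-2}$. Under Assumption 4.1, inequality (5.1) reads

$$E_x^{\pi^*}\Phi(x_t,a_t)\le\delta_t+\frac{2\max\{\exp(\lambda x),\,(1-\beta_0)^{-1/p}\}}{(1-\alpha)^4}\,r_t.$$

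## 7. CONCLUDING REMARKS

The authors of [5] single out the projection on $D$ as the hard step in applying their policies. For NVI, the same proof allows it to be replaced by two truncations.

Suppose that Assumption 3.1 holds and that $E\|\hat\rho_t-\rho\|_q^{q/2}\to0$. Put

$$\tilde\rho_t:=\min\{\hat\rho_t^+,\overline\rho\},\qquad\tilde Q_tu:=\min\{U,Q_{\tilde\rho_t}u\},$$

and use $\tilde Q_t$ in place of $Q_{\rho_t}$ throughout Definition 5.2 b), including in $T_{\rho_t}$. Then (5.2), and with it $\overline\delta$-asymptotic discount optimality, still holds.

Indeed, $|\tilde\rho_t-\rho|\le|\hat\rho_t-\rho|$ a.e., so (4.2) gives $\int\varphi|\tilde\rho_t-\rho|\,\mathrm ds\le M\|\hat\rho_t-\rho\|_q^{q/2}$. Every iterate $u$ lies in $[0,U]$, and so does $Q_\rho u$ by (3.2). Truncation at $U$ therefore cannot increase the distance to $Q_\rho u$, and $|\tilde Q_tu-Q_\rho u|\le Ce_tW$ as in Proposition 4.2. If $|u-V^*|\le S(z)$, it follows that

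$$|\tilde Q_tu-Q_\rho V^*|\le Ce_tW+\alpha P_\rho|u-V^*|\le S(e_t,z).$$

This is (5.3), and the rest of the argument is unchanged.

## APPENDIX

A function $g$ on a Borel space is *lower semianalytic* (l.s.a.) if all sets $\{g<r\}$ are analytic. We use three textbook facts.

**(F1)** Borel functions are l.s.a., and l.s.a. functions are universally measurable. Nonnegative l.s.a. functions remain l.s.a. under sums, minima, pointwise limits, multiplication by nonnegative Borel functions, Borel substitution in the argument, and integration against a Borel stochastic kernel. If $g(y,a)$ is finite, nonnegative and l.s.a. on a Borel set with nonempty $y$-sections, then its infimum over the section is l.s.a. in $y$. For each $\eta>0$, some universally measurable selector attains this infimum to within $\eta$. See [1, Chapter 7], in particular Lemma 7.30 and Propositions 7.47, 7.48 and 7.50.

**(F2)** A Borel subset of $X\times A$ with nonempty $\sigma$-compact sections contains the graph of a Borel map $X\to A$ [8, Theorem 18.18]. In particular, $\Pi\ne\emptyset$.

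**(F3)** The nearest point map onto a nonempty closed convex subset of a uniformly convex Banach space, such as $L_q$, is well defined and continuous [4, Chapter 1].

**Lemma A.** Under Assumption 3.1, each $T_\mu$ with $\mu\in D$ has exactly one fixed point in $L_W^\infty$. For $\mu=\rho$ this fixed point is $V^*$.

**Proof.** By (3.1),

$$|u-v|\le\kappa W_n\quad\text{implies}\quad|T_\mu u-T_\mu v|\le\alpha\kappa W_{n+1}. \tag{A.1}$$

Since $\alpha^nW_n\to0$, this gives uniqueness. The functions $u_n:=T_\mu^n0$ are l.s.a. by (F1). Monotonicity and (A.1) give $0\le u_{n+1}-u_n\le\alpha^nW_n\le w_nW$. Thus $u_n$ increases to an l.s.a. function $v\le CW$. Moreover $|T_\mu v-u_{n+1}|\le\alpha W_1\sum_{j\ge n}w_j\to0$, so $T_\mu v=v$.

Let $\mu=\rho$ and $\Psi:=Q_\rho v-v\ge0$. We have $\alpha^nE_x^\pi v(x_n)\le C\alpha^nm(x)\to0$, so telescoping with (2.1) gives

$$V(\pi,x)=v(x)+\sum_{t\ge0}\alpha^tE_x^\pi\Psi(x_t,a_t).$$

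Hence $V^*\ge v$. For the converse, fix $x$ and $\eta>0$, and take a universally measurable selector $f$ with $\Psi(\cdot,f(\cdot))\le\eta$. Successively for $t=0,1,\ldots$, choose a Borel selector that equals $f$ almost everywhere for the law of $x_t$, using (F2) on the exceptional Borel null set. This defines $\pi\in\Pi$ with $V(\pi,x)\le v(x)+\eta/(1-\alpha)$. □

The next lemma shows that the objects in Theorem 5.3 exist. It plays no part in the estimates.

**Lemma B.** Under Assumption 3.1, the projections $\rho_t$ exist and are Borel functions of the sample. The selectors in Definition 5.2 can be chosen universally measurable jointly in the sample and the state.

**Proof.** Assumption 3.1 c) gives $\inf W\le\varphi(s)\inf W$, so $\varphi\ge1$. The set $D$ is convex. If $\mu_n\in D$ and $\mu_n\to\mu$ in $L_q$, a subsequence converges a.e. Hence $0\le\mu\le\overline\rho$ a.e., Fatou's lemma gives $P_\mu W\le\beta W+b$, and (4.2) gives $\int\mu\,\mathrm ds=1$. So $D$ is closed and (F3) applies.

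For bounded Borel $B$, the functional $\mu\mapsto\int_B\mu\,\mathrm ds$ is continuous on $L_q$. Each $\rho_t(s)\,\mathrm ds$ is therefore a Borel stochastic kernel given the sample. By (F1), $V_t=\lim_nT_{\rho_t}^n0$ and $\overline V_t$ are jointly l.s.a. in the sample and the state, and the required selectors exist. □

The same argument covers the variant in Section 7. There $\tilde\rho_t$ is integrable by (4.2), so $\tilde\rho_t(s)\,\mathrm ds$ is a nonnegative Borel multiple of a stochastic kernel.

**Remark.** Theorem 5.3 applies to every Borel choice of selectors. Neither our hypotheses nor those of [5] ensure that a Borel choice exists, as an example of Blackwell [2] shows. Take $X=A=A(x)=[0,1]$, $F(x,a,s)=x$, $W\equiv1$ and $c=1-1_B$, where $B$ is a Borel set whose projection on $X$ is not Borel. For a selector $f$ with tolerance below 1, that projection equals $\{x:(x,f(x))\in B\}$, so $f$ is not Borel. This is why universally measurable selectors are admitted.
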